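# Sharp Length Thresholds for K-ARIMA Clustering of Time Series Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The K-ARMA algorithm of Hoare, Matteson and Wells clusters time series by a conditional sum of squares, in which the unobserved initial innovations are replaced by zeros. We show that this shortcut changes the length needed to cluster $n$ Gaussian series correctly, and we find that length with its sharp constant. For invertible models it is $(\log n)/x_*$, where $x_*$ can be smaller than the Chernoff information by an arbitrarily large factor. The ARIMA version differences every series the same number of times. When the orders of integration of the clusters differ by $m\ge1$, it needs a length of order $(\log n)^{2m}$. Above the critical length the true partition is the unique minimizer of the objective, and below it the true partition is not even a fixed point. One further iteration with the exact likelihood restores the optimal length, which is of order $\log n$ in every case.

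## 1 Introduction

Large collections of time series are often summarized by grouping the series that share the same dynamics. Hoare, Matteson and Wells [1] do this with K-ARMA, which alternates between fitting one ARMA model to each cluster and moving each series to the model that fits it best. For nonstationary data they first difference every series $d$ times, a procedure we call K-ARIMA. Both steps use the conditional sum of squares (CSS), which starts the residual recursion at zero.

For estimating an invertible model from a long series, the zero start makes no first-order difference [2]. Accordingly, [1] treats its bias as a concern for short series. We ask whether the same is true for clustering. *How long must the series be for K-ARIMA to place all $n$ of them correctly, and does the zero start change the answer?*

Existing theory suggests that it should not. In grouped panel regressions, K-Means type estimators misclassify with probability smaller than any power of the length [3]. In several mixture models, Lloyd type iterations attain the optimal error exponent, which is the Chernoff information [4, 5]. This points to a length of $\log n$ divided by the Chernoff information. On the other hand, initial values are known to matter for estimating a moving average near a unit root [6, 7, 8, 9]. Those papers study a single series. We know of no earlier determination of the length that CSS clustering requires.

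We determine it for all fixed orders and any fixed number of clusters. The Chernoff prediction is right for autoregressions, and it can fail by a constant factor for invertible moving averages. Our main result, Theorem 4, shows that for K-ARIMA it fails by a power. The power and the constant come from the way the update step responds to the zero start.

### 1.1 A Motivating Example

The following calculation is informal. Suppose half of the series are white noise and half are random walks. Differencing once gives $X_t=\epsilon_t-\epsilon_{t-1}$ and $X_t=\epsilon_t$, and both are MA(1). Under the moving average polynomial $1-rz$, a series of the first kind has residuals
$$e_t=\epsilon_t-(1-r)\sum_{j=1}^t r^{j-1}\epsilon_{t-j}-r^t\epsilon_{-1},\qquad 0\le t<T.$$
At the true value $r=1$ the last term never decays. The CSS is then about $(1+\epsilon_{-1}^2)T$, against $2T$ under the wrong model $r=0$. With the true parameters, about 32% of these series would be misassigned however long they were.

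The update step does not choose $r=1$. For $r=1-\delta$ the expected CSS is about $T+T\delta/2+1/(2\delta)$, which is smallest at $\delta=T^{-1/2}$. A series then has loss about $T+\epsilon_{-1}^2\sqrt T/2$. It is misassigned when $\epsilon_{-1}^2>2\sqrt T$, an event of probability about $e^{-\sqrt T}$. So we expect to need $T\approx(\log n)^2$.

### 1.2 Organization

Section 2 sets up the problem and reduces it to a question about one series. Section 3 treats invertible ARMA models, and Section 4 treats ARIMA models. Section 5 compares both with the exact likelihood, and Section 6 discusses limitations. The longer proofs are in the appendices.

## 2 K-ARMA and Exact Recovery

A *model* is a pair $M=(\phi,\theta)$ of real polynomials of degrees at most $p$ and $q$, with $\phi(0)=\theta(0)=1$ and no zeros in the open unit disc. The set $\mathcal M$ of models is compact. Let $B$ be the backshift operator. For a series $X=(X_{-p},\dots,X_{T-1})$, taken after any differencing, the residuals and the CSS are defined by
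$$\theta(B)e_t=\phi(B)X_t\quad(0\le t<T),\qquad e_t=0\quad(t<0),\qquad S(X,M)=\sum_{t=0}^{T-1}e_t^2 .$$
Up to a shift of the time index, this is the loss in [1].

The K-ARMA *objective* is $\sum_{l=1}^k\sum_{X\in\mathcal C'_l}S(X,M'_l)$, to be minimized over partitions $(\mathcal C'_l)$ and models $M'_l\in\mathcal M$. A partition is a *fixed point* if, for some choice of models minimizing the total loss of each cluster, every series has its smallest loss under the model of its own cluster.

The data are $n$ independent series in $k\ge2$ true clusters $\mathcal C_a$ of sizes $n_a$. Limits are taken as $T\to\infty$, and we assume the following throughout.

- **(A1)** A series in $\mathcal C_a$ has the law $P_a$ of the stationary solution of $\phi_a(B)X_t=\theta_a(B)\epsilon_t$, with $\epsilon_t$ i.i.d. $N(0,1)$. Here $\theta_a=(1-z)^{m_a}\eta_a$, and $\phi_a,\eta_a$ have no zeros in the closed unit disc.
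- **(A2)** The models $M_a=(\phi_a,\theta_a)\in\mathcal M$ are fixed and distinct. For each $a$, the polynomials $\phi_a,\theta_a$ are coprime, and $\deg\phi_a=p$ or $\deg\theta_a=q$.
- **(A3)** Each $n_a/n$ is bounded away from zero, $\log n/\log T\to\infty$, and $\log n=O(T)$.

If cluster $a$ is integrated of order $d_a\le d$ and all series are differenced $d$ times, then $m_a=d-d_a$. We write $m=\max_a m_a$. When the orders $d_a$ differ, no common $d$ makes $m=0$.

**Definition.** K-ARMA has *threshold* $(\alpha,x_*)$ if, whenever $T^{-\alpha}\log n\to x\in[0,\infty]$, the following hold with probability tending to one.

1. If $x<x_*$, the true partition is a fixed point and is the only partition that minimizes the objective.
2. If $x>x_*$, the true partition is not a fixed point, and every minimizer misplaces a fraction $\exp(-(x_*+o(1))T^\alpha)$ of the series.

The critical length is then $T_*=((\log n)/x_*)^{1/\alpha}$. In the second case no initialization can make the algorithm stop at the true partition.

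We identify sequences with power series and write $\|f\|^2=\sum_t f_t^2$ and $\|f\|_T^2=\sum_{0\le t<T}f_t^2$. Let $[F]$ be the $T\times T$ lower triangular matrix of multiplication by $F$ modulo $z^T$. It satisfies $\|[F]\|_{\rm op}\le\sup_{|z|<1}|F|$. The letters $c,C$ denote positive constants that may change from line to line.

Under $P_a$, the residual vector of a model $M$ is
$$e=[H_a(M)]\,\epsilon+w,\qquad H_a(M)=\frac{\theta_a\phi}{\phi_a\theta},\qquad w=\frac{R}{\theta},\tag{1}$$
where $\epsilon=(\epsilon_0,\dots,\epsilon_{T-1})$ and $R_t=E[\phi(B)X_t\mid\epsilon_s,\ s<0]$ for $t\ge0$. The *transient* $w$ is independent of $\epsilon$. Since $H_a(M)$ has constant term 1, the expected excess loss is
$$D_a(M):=E_aS(X,M)-T=\sum_{j=1}^{T-1}(T-j)H_a(M)_j^2+E_a\|w\|_T^2 .\tag{2}$$
The sum in (2) is the squared Frobenius norm of $[H_a(M)]-\mathrm{Id}$. We put $H_{ab}=H_a(M_b)$.

By (A2), $H_a(M)\equiv1$ only when $M=M_a$. Compactness and (2) then show that any sequence of models with $D_a(M)=o(T)$ converges to $M_a$. Let $D_a^*=\min_{\mathcal M}D_a$. We call a deterministic sequence of models $M'_a$, indexed by $T$, *optimal* for cluster $a$ if $D_a(M'_a)\le D_a^*+o(1)$.

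**Theorem 1.** *Let $0<\alpha\le1$ and $0<x_*\le\infty$. Suppose $D_a^*=O(T^{1-\alpha})$ for every $a$. Suppose also that, for all optimal sequences $M'_1,\dots,M'_k$ and for $\tau=\pm1$,*
$$-T^{-\alpha}\log\max_{a\ne b}P_a\big(S(X,M'_a)-S(X,M'_b)\ge\tau\big)\to x_*.\tag{3}$$
*Then K-ARMA has threshold $(\alpha,x_*)$. Moreover, for any $n$ allowed by (A3), with probability tending to one every minimizer misplaces at most a fraction $e^{-cT^\alpha}$ of the series.*

The proof is in Appendix A. We use two standard tools throughout.

- **Gaussian concentration** [10]. If a centered Gaussian vector $G$ has covariance of operator norm $\sigma^2$, then $\mathrm{Var}\|G\|\le\sigma^2$ and $P(|\|G\|-E\|G\||>t)\le2e^{-t^2/(2\sigma^2)}$.
- **Szegő's theorems** [11]. For a continuous real symbol $f$, the eigenvalue distribution of the $N\times N$ Toeplitz matrix converges to the law of $f$ at a uniform point of the circle. If $f\ge0$ and $\log f$ is integrable, then $N^{-1}$ times its log determinant converges to $\frac1{2\pi}\int\log f$.

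### 2.1 Relationship to Chernoff Information and Large Deviations

Let $f_a=|\theta_a/\phi_a|^2$ on the unit circle, so that $\int\log f_a=0$. For $a\ne b$ define
$$\psi_{ab}(s)=\frac1{4\pi}\int_{-\pi}^{\pi}\log\big((1-s)f_b+sf_a\big)\,d\omega=\frac1{4\pi}\int_{-\pi}^{\pi}\log\big(1-s+s|H_{ab}|^2\big)\,d\omega .$$
This function is strictly concave on $[0,1]$ and vanishes at both ends. Its maximum $I_{ab}$ is the Chernoff information rate, a familiar measure of separation between time series [12]. We write $I_*=\min_{a\ne b}I_{ab}$.

The event in (3) concerns a Gaussian quadratic form. Bercu, Gamboa and Rouault [13] showed that a few outlying eigenvalues can alter the large deviations of such a form. Bercu, Bony and Bruneau [14] located these eigenvalues for Toeplitz forms, and Zamparo and Semeraro [15] treated fixed boundary terms for stable Gauss–Markov chains.

The tail calculation in Section 3 follows their method. What is new there is the clustering threshold and the explicit criterion for a loss. Section 4 lies outside that theory, because the outlying eigenvalue diverges at a rate that is set by the update step.

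## 3 K-ARMA($p,q$) Models

In this section $m=0$, so every true model is invertible. Identify $\ell^2(\mathbb Z)$ with $L^2$ of the circle. Let $P_+$ and $P_-$ project onto the nonnegative and negative powers of $z$. For invertible $M$, the map from the whole innovation sequence to the residuals is the bounded operator
$$A_a(M)\xi=\theta^{-1}P_+(\phi\theta_a\xi/\phi_a).$$
With $A_{ab}=A_a(M_b)$, define
$$\lambda_{ab}=\sup_{\|\xi\|=1}\big(\|A_{aa}\xi\|^2-\|A_{ab}\xi\|^2\big),\qquad s_{ab}=\frac1{\max(1,\lambda_{ab})},\qquad x_{ab}=\max_{0\le s\le s_{ab}}\psi_{ab}(s).$$
Thus $x_{ab}\le I_{ab}$, with equality exactly when the maximizer of $\psi_{ab}$ is at most $s_{ab}$.

**Theorem 2.** *If $m=0$, then K-ARMA has threshold $(1,\min_{a\ne b}x_{ab})$.*

*Proof.* The quantity $D_a(M_a)=E_a\|w\|_T^2$ is bounded. Hence $D_a^*=O(1)$, and optimal sequences satisfy $M'_a\to M_a$. It remains to check (3).

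Fix $a\ne b$. Write $H=H_{ab}$, $\psi=\psi_{ab}$ and $\bar s=s_{ab}$, and let $s_0\in(0,1)$ maximize $\psi$. Let $\Pi_T$ project onto the coordinates $0,\dots,T-1$. Under $P_a$, the difference $W=S(X,M'_a)-S(X,M'_b)$ is the quadratic form in the innovations given by
$$Q_T=A_a(M'_a)^*\Pi_TA_a(M'_a)-A_a(M'_b)^*\Pi_TA_a(M'_b).$$
So $W$ has the law of $\sum_i\lambda_iZ_i^2$. Here the $Z_i$ are independent standard normals, and the $\lambda_i$ are the at most $2T$ nonzero eigenvalues of $Q_T$.

The operator $A_a(M)$ is norm continuous near $M_a$ and $M_b$, and its part that produces the transient is Hilbert–Schmidt. Hence $Q_T$ is uniformly bounded and converges strongly to $Q=A_{aa}^*A_{aa}-A_{ab}^*A_{ab}$. Also, by (1),
$$Q_T=(\Pi_T-[H]^*[H])+K_T,\tag{4}$$
where $K_T$ has rank $O(T)$ and converges in norm to a compact operator $K$.

*The largest eigenvalue.* Strong convergence gives $\liminf\lambda_{\max}(Q_T)\ge\lambda_{ab}$. Conversely, suppose that along a subsequence unit eigenvectors $\xi_T$ have eigenvalues tending to $\lambda>1$ and converge weakly to $\xi$. The bracket in (4) is at most the identity, so $\lambda\le1+\langle\xi,K\xi\rangle$ and $\xi\ne0$. Strong convergence gives $Q\xi=\lambda\xi$, so $\lambda\le\lambda_{ab}$. Therefore $\max(1,\lambda_{\max}(Q_T))\to1/\bar s$.

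*The upper bound.* By (4), $Q_T$ differs by $o(T)$ in trace norm from the Toeplitz matrix with symbol $1-|H|^2$. For $0\le s<\bar s$ the numbers $1-s\lambda_i$ stay away from zero, so Szegő's theorem gives
$$Ee^{sW/2}=\prod_i(1-s\lambda_i)^{-1/2}=e^{-T\psi(s)+o(T)}.$$
Markov's inequality yields $P_a(W\ge\tau)\le e^{-Tx_{ab}+o(T)}$.

*The lower bound.* Under the law tilted by $e^{sW/2}$, with $0\le s<\bar s$, the variable $W$ has mean $-2T\psi'(s)+o(T)$ and variance $O(T)$. Undoing the tilt gives, for each $\varepsilon>0$,
$$P_a\big(W\ge-2T(\psi'(s)+\varepsilon)\big)\ge\exp\big(-T(\psi(s)-s\psi'(s)+\varepsilon)+o(T)\big).\tag{5}$$
If $s_0<\bar s$, take $s\in(s_0,\bar s)$, where $\psi'(s)<0$. Letting $\varepsilon\downarrow0$ and then $s\downarrow s_0$ gives the exponent $\psi(s_0)$.

If $\bar s\le s_0$, then $\lambda_{\max}\to1/\bar s$. For $s<\bar s$, the bound (5) also holds with the term $\lambda_{\max}Z_1^2$ removed from $W$. That term is independent of the rest, and it exceeds $2T(\psi'(s)+2\varepsilon)$ with probability $\exp(-T\bar s(\psi'(s)+2\varepsilon)+o(T))$. Multiplying the two probabilities, and letting $\varepsilon\downarrow0$ and $s\uparrow\bar s$, gives the exponent $\psi(\bar s)$. ∎

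For an autoregression, $A_{aa}=P_+$ and so $\lambda_{ab}\le1$. Thus K-AR($p$) attains the Chernoff information. When there is a moving average part, we can often locate $s_{ab}$ with a small matrix.

**Corollary 3.** *Suppose $m=0$, $\phi_a=\phi_b$, and $\theta_a=\prod_{i=1}^{\ell}(1-r_iz)$ with distinct nonzero $r_i$. For $0\le s\le1$, let $G_s$ be the rational function without zeros or poles in the closed disc such that $G_s(0)>0$ and $|G_s|^2=1-s+s|H_{ab}|^2$ on the circle. Then $s\le s_{ab}$ if and only if the matrix*
$$\left(\frac{G_s(r_i)\overline{G_s(r_j)}-(r_i\bar r_j)^{\ell}}{1-r_i\bar r_j}\right)_{i,j\le\ell}$$
*is positive semidefinite.*

*Proof.* Here $A_{ab}=H_{ab}A_{aa}$. For $h$ in the range of $P_+$, the equation $A_{aa}\xi=h$ says that $\theta_a\xi=\theta_ah+\nu$ for some $\nu$ in the range of $P_-$. Then $\|\xi\|=\|(\theta_ah+\nu)/\bar\theta_a\|$, and $\nu/\bar\theta_a$ runs over the whole range of $P_-$. The smallest possible $\|\xi\|^2$ is therefore $\|h\|^2-\|P_-(\theta_ah/\bar\theta_a)\|^2$. It follows that $s\lambda_{ab}\le1$ if and only if
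$$\|P_-(\theta_ah/\bar\theta_a)\|^2\le(1-s)\|h\|^2+s\|H_{ab}h\|^2=\|G_sh\|^2\quad\text{for all such }h.$$

On the circle, $\theta_a/\bar\theta_a=z^\ell/\mathcal B$ with $\mathcal B=\prod_i(z-r_i)/(1-\bar r_iz)$. So the condition says that the Hankel operator with symbol $z^\ell/(\mathcal BG_s)$ has norm at most 1. By Nehari's theorem [16], that norm is the uniform distance from the symbol to the bounded analytic functions. This distance is the least supremum norm of an analytic function taking the values $t_i=r_i^\ell/G_s(r_i)$ at the points $r_i$. By Pick's theorem [16], it is at most 1 exactly when $\big((1-t_i\bar t_j)/(1-r_i\bar r_j)\big)$ is positive semidefinite. That matrix is congruent to the one stated. ∎

### 3.1 An MA(1) Example

Take $p=0$, $q=1$, $\theta_1=1-uz$ with $0<|u|<1$, and $\theta_2=1$. For $(a,b)=(1,2)$ we have $G_s=\sigma(1-\rho z)$, where
$$\sigma^2(1+\rho^2)=1+su^2,\qquad\sigma^2\rho=su,\qquad\psi_{12}(s)=\log\sigma .$$
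The derivative $\psi'_{12}$ has the sign of $u^2-2u\rho$. At the maximum, therefore, $\rho=u/2$ and $\sigma^2=(1-u^2/4)^{-1}$.

Corollary 3 reads $\sigma(1-\rho u)\ge|u|$. At the maximum this is $u^4-4u^2+2\ge0$. When it fails, $s_{12}$ is determined by $\sigma(1-\rho u)=|u|$. Eliminating $s$ and $\rho$ then gives $\sigma=|u|(2-u^2)$. Since $x_{21}=I_*$, we obtain
$$I_*=-\tfrac12\log(1-u^2/4),\qquad x_*=\begin{cases}I_*,&u^2\le2-\sqrt2,\\ \log\big(|u|(2-u^2)\big),&u^2>2-\sqrt2.\end{cases}$$

The zero start costs nothing until $|u|\approx0.765$. It multiplies the critical length by about 3.1 at $u=0.95$ and by about 14.6 at $u=0.99$, and the factor is unbounded as $|u|\to1$. For $u^2>2/3$, moving the two models further apart makes K-ARMA worse.

## 4 K-ARIMA($p,d,q$) Models

Now let $m\ge1$ and $\alpha=1/(2m)$. If $m_a\ge1$, then under $P_a$ we have $X_t=Y^a_t-Y^a_{t-1}$ for the stationary process
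$$Y^a_t=(1-B)^{m_a-1}\eta_a(B)\phi_a(B)^{-1}\epsilon_t .$$
For such $a$, define the centered Gaussian variables and the variance
$$U_{ab}=\frac{\phi_b(B)Y^a_{-1}}{\eta_b(1)},\qquad v_a=EU_{aa}^2=\frac{\|(1-z)^{m_a-1}\eta_a\|^2}{\eta_a(1)^2}.$$

For any pair with $m_b\le m_a$, the function $H_{ab}$ has no pole in the closed disc. We put
$$\Delta_{ab}=\|H_{ab}\|^2-1,\qquad V_{ab}=\begin{cases}v_b^{(\alpha-1)/2}\,U_{ab},&m_b=m,\\0,&m_b<m.\end{cases}$$
The number $\Delta_{ab}$ is the excess prediction variance of model $b$ on cluster $a$, and it is positive for $b\ne a$. Finally, let
$$\mu_{ab}=\tfrac12\Big(E[V_{aa}^2-V_{ab}^2]+\sqrt{E[(V_{aa}-V_{ab})^2]\;E[(V_{aa}+V_{ab})^2]}\Big).$$
Diagonalizing a $2\times2$ matrix shows that $V_{aa}^2-V_{ab}^2$ has the law of $\mu_{ab}Z_1^2-\mu'Z_2^2$, where $\mu_{ab},\mu'\ge0$ and $Z_1,Z_2$ are independent standard normals.

**Theorem 4.** *If $m\ge1$, then K-ARMA applied to the differenced series has threshold $(1/(2m),x_*)$, where*
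$$x_*=m\sin\Big(\frac{\pi}{2m}\Big)\min_{a:\,m_a=m}\ \min_{b\ne a}\ \frac{\Delta_{ab}}{\mu_{ab}},$$
*with the convention $\Delta/0=\infty$. The constant $x_*$ is finite whenever the $m_a$ are not all equal. In particular, if exactly one cluster $a$ has $m_a=m$, the critical length is*
$$T_*=v_a\left(\frac{\log n}{m\sin(\pi/2m)\,\min_{b\ne a}\Delta_{ab}}\right)^{2m}.$$

The proof needs a description of the fitted models. Suppose $M\to M_b$ with $m_b\ge1$. For large $T$ we can factor $\theta=\beta\eta$, where $\beta(0)=1$ and $\beta$ collects the $m_b$ zeros that tend to 1. Then $\beta\to(1-z)^{m_b}$ and $\eta\to\eta_b$. We call $g=1/\beta$ the *slow response* of $M$.

The next two results are proved in Appendix B. The first says that the transient is essentially one-dimensional, whatever the multiplicity of the unit root. The second gives its size at the fitted model.

**Lemma 5.** *If $m_a,m_b\ge1$ and $M\to M_b$, then $E_a\|w+U_{ab}\,g\|_T^2=o(\|g\|_T^2)$.*

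**Theorem 6.** *Let $\ell=m_a\ge1$. Then $D_a^*=O(T^{1-1/(2\ell)})$, and every optimal sequence $M$ for cluster $a$ satisfies*
$$\|g\|_T^2\sim\frac{(T/v_a)^{1-1/(2\ell)}}{2\ell\sin(\pi/2\ell)},\qquad\|[H_a(M)]\|_{\rm op}^2=o(T^{1-1/(2\ell)}).$$

*Proof of Theorem 4.* Put $\Lambda=T^{1-\alpha}$ and $\kappa=1/(2m\sin(\pi/2m))$. We have $D_b^*=O(1)$ when $m_b=0$. Together with Theorem 6, this gives $D_b^*=O(\Lambda)$ for all $b$, and $D_b^*=o(\Lambda)$ when $m_b<m$. It remains to check (3) for optimal sequences $M'_b$.

Call a sequence of events *negligible* if $T^{-\alpha}$ times the logarithm of its probability tends to $-\infty$. Write $\tilde o(T)$ for a random variable $W$ such that $\{|W|>\varepsilon T\}$ is negligible for every $\varepsilon>0$. We claim that whenever $m_b\le m_a$, including the case $b=a$, we have under $P_a$
$$S(X,M'_b)=(1+\Delta_{ab})T+\kappa\Lambda V_{ab}^2+\tilde o(T).\tag{6}$$

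To prove this, first note that $H_a(M'_b)=H_{ab}\,H_b(M'_b)$, where $H_{ab}$ is bounded on the disc. By (2), $\|[H_b(M'_b)]-\mathrm{Id}\|_F^2\le D_b(M'_b)=o(T)$. Hence
$$\|[H_a(M'_b)]\|_F^2=(1+\Delta_{ab})T+o(T),\qquad\|[H_a(M'_b)]\|_{\rm op}^2=o(\Lambda).$$
The second estimate uses Theorem 6 when $m_b=m$, and $D_b(M'_b)=o(\Lambda)$ otherwise.

Next consider the transient. If $m_b=0$, then $E_a\|w\|_T^2=O(1)$. If $1\le m_b<m$, then $E_a\|w\|_T^2=o(\Lambda)$ by Lemma 5 and Theorem 6. If $m_b=m$, the same two results give
$$E_a\big\|w+\sqrt{\kappa\Lambda}\,V_{ab}\,\hat g\big\|_T^2=o(\Lambda),\qquad\hat g=g/\|g\|_T .$$
In every case, then, $e=G-\sqrt{\kappa\Lambda}\,V_{ab}\,\hat g$ for a deterministic unit vector $\hat g$ and a centered Gaussian vector $G$ with
$$E\|G\|^2=(1+\Delta_{ab})T+o(T),\qquad\|\mathrm{Cov}\,G\|_{\rm op}=o(\Lambda).$$

Since $T/\Lambda=T^\alpha$, Gaussian concentration gives $\|G\|^2=(1+\Delta_{ab})T+\tilde o(T)$. The cross term in $\|e\|^2$ is a product of two centered Gaussian variables with variances $\sigma_1^2=O(\Lambda)$ and $\sigma_2^2=o(\Lambda)$. Whatever their correlation, the absolute value of such a product exceeds $t$ with probability at most $4e^{-t/(2\sigma_1\sigma_2)}$. So the cross term is $\tilde o(T)$, which proves (6).

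Now fix $a\ne b$. If $m_a<m$, then (6) gives $S(X,M'_a)=T+\tilde o(T)$. Since $M'_b\to M_b\ne M_a$, Lemma 8(ii) in Appendix A gives $\gamma>0$ such that $S(X,M'_b)>(1+\gamma)T$ outside an event of probability $e^{-cT}$. The event in (3) is therefore negligible for this pair.

If $m_a=m$, then (6) applies to both losses, and
$$S(X,M'_a)-S(X,M'_b)=\kappa\Lambda(V_{aa}^2-V_{ab}^2)-\Delta_{ab}T+\tilde o(T).$$
For every small $\varepsilon>0$, and up to negligible events, the event in (3) lies between the two events
$$\{V_{aa}^2-V_{ab}^2\ge(\Delta_{ab}\pm\varepsilon)T^\alpha/\kappa\}.$$
If $\mu_{ab}=0$, these have probability zero. Otherwise $\log P(\mu_{ab}Z_1^2-\mu'Z_2^2\ge t)\sim-t/(2\mu_{ab})$ as $t\to\infty$. Letting $\varepsilon\downarrow0$, the exponent of the pair is $\Delta_{ab}/(2\kappa\mu_{ab})$. Theorem 1 now gives the threshold.

For the last two assertions, note that $\mu_{ab}=EV_{aa}^2=v_a^\alpha$ when $m_b<m_a=m$. ∎

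### 4.1 An ARIMA($0,d,d$) Example

Let one cluster be white noise and the other be white noise integrated $d$ times. After differencing, $\theta_1=(1-z)^d$ and $\theta_2=1$. Then $v_1=\binom{2d-2}{d-1}$ and $\Delta_{12}=\binom{2d}{d}-1$. For $d=1$, Theorem 4 gives exactly $T_*=(\log n)^2$, which confirms Section 1.1. For $d=2$ it gives $T_*=(\log n)^4/1250$.

## 5 Comparison to the Exact Likelihood

We now check that these losses are caused by the CSS. The ingredients of this section are classical.

Let $\mathcal M'\subset\mathcal M$ be a compact set that contains the true models and on which $\phi$ has no zeros in the closed disc. Let $\Gamma_M$ be the covariance matrix of $N=T+p$ consecutive observations under $M\in\mathcal M'$. Put
$$\bar\Gamma_M=\Gamma_M/(\det\Gamma_M)^{1/N},\qquad L(X,M)=X^\top\bar\Gamma_M^{-1}X.$$
Minimizing the sum of $L$ over a cluster is exact Gaussian maximum likelihood with the variance profiled out.

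**Theorem 7.** *Let $m\ge0$ and $T^{-1}\log n\to x$.*

*(i) Suppose $x<I_*$. Start from any minimizer of the CSS objective, and perform one update over $\mathcal M'$ and one assignment, both with the loss $L$. The result is the true partition with probability tending to one.*

*(ii) Suppose $x>I_*$ and the labels are i.i.d. with fixed positive probabilities. Then every method recovers the true partition with probability tending to zero, even if it knows the models.*

*Proof.* Write $\Gamma_a=\Gamma_{M_a}$. Szegő's theorem gives $\log\det\Gamma_a=o(T)$. Also $\|\Gamma_a^{-1}\|_{\rm op}\le T^C$, because $\Gamma_a\succeq[\theta_a/\phi_a][\theta_a/\phi_a]^\top$ in dimension $N$ and the coefficients of $\phi_a/\theta_a$ grow at most polynomially.

(i) The following statements hold with probability tending to one. Every series has $\|X\|^2\le T^2$ (see Appendix A). By Theorem 1, whose hypotheses were checked in Sections 3 and 4, the starting partition misplaces at most a fraction $e^{-cT^\alpha}$ of the series, for some $\alpha>0$. These facts and Chebyshev's inequality show that the empirical second moment matrix of its $a$th cluster lies between $(1\pm T^{-2})\Gamma_a$.

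Let $\hat M_a$ be the updated model, and let $\nu_i$ be the eigenvalues of $\bar\Gamma_{\hat M_a}^{-1}\bar\Gamma_{M_a}$. Their product is 1. Comparing the total loss at $\hat M_a$ and at $M_a$ gives $\sum_i\nu_i\le N+o(1)$. Thus $\sum_i(\nu_i-1-\log\nu_i)=o(1)$, which forces $\max_i|\nu_i-1|\to0$. Hence $L(X,\hat M_a)=(1+o(1))X^\top\Gamma_a^{-1}X$ uniformly in $X$.

Let $s_0$ maximize $\psi_{ab}$. For small $\varepsilon>0$, Markov's inequality and Szegő's theorem give
$$P_a\big(X^\top\Gamma_b^{-1}X\le(1+\varepsilon)X^\top\Gamma_a^{-1}X\big)\le\left(\frac{\det\Gamma_b}{\det((1-s_0-s_0\varepsilon)\Gamma_b+s_0\Gamma_a)}\right)^{1/2}\le e^{-T(I_{ab}-C\varepsilon)+o(T)}.$$
A union bound over the series finishes the proof.

(ii) Take a pair with $I_{ab}=I_*$, and let $p_a,p_b$ be the two densities. Szegő's theorem gives $\int p_a^{1-s}p_b^s=e^{-T\psi_{ab}(s)+o(T)}$ for $0<s<1$. Since $\psi'_{ab}(s_0)=0$, Chernoff bounds show that $\log(p_a/p_b)=o(T)$ in probability under the density proportional to $p_a^{1-s_0}p_b^{s_0}$. Hence $\int\min(p_a,p_b)\ge e^{-TI_*+o(T)}$, and the same lower bound holds for the Bayes error of one series. By independence, the probability of recovering all labels up to a permutation is at most $k!\,(1-e^{-TI_*+o(T)})^n\to0$. ∎

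Table 1 collects the critical lengths. Its last entry uses the calculation of $I_*$ in Section 3.1, which remains valid at $u=1$.

**Table 1.** Critical lengths under the two losses.

| Clusters | CSS | Exact likelihood |
|---|---|---|
| Autoregressions | $(\log n)/I_*$ | $(\log n)/I_*$ |
| MA(1) with $u>\sqrt{2-\sqrt2}$, and white noise | $\log n/\log(2u-u^3)$ | $-2\log n/\log(1-u^2/4)$ |
| White noise and random walks | $(\log n)^2$ | $2\log n/\log(4/3)$ |

## 6 Discussion

We found the critical length for K-ARMA and K-ARIMA. The zero start has little effect on a typical series, but exact recovery depends on the most extreme initial state among all $n$ series. Several limitations remain.

- The results describe minimizers and fixed points under an exact update step. The failure below the critical length applies to every initialization. We have not shown that a particular initialization finds the minimizer above it.
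- The thresholds are first-order asymptotics. The two lengths in the last row of Table 1 cross near $n=10^3$, and for larger $m$ the power law may become visible only at much larger $n$.
- The constants use Gaussian innovations. Equation (6) suggests that in general the tail of the presample variables $U_{ab}$ controls the threshold, but we have not proved this.
- Replacing $X_t$ by $(-1)^tX_t$ transfers Theorem 4 to zeros at $z=-1$, which a two-point rolling mean creates. Seasonal differencing creates zeros at several frequencies at once and is not covered.

## Appendix A: From One Series to the Whole Partition

We first construct nets. For $|r|\le1$ we have $\|[1/(1-rz)]\|_{\rm op}\le T$. Together with $1/\theta-1/\theta'=(\theta'-\theta)/(\theta\theta')$, this gives
$$|S(X,M)-S(X,M')|\le T^C\|X\|^2\,|M-M'|.$$
So every subset of $\mathcal M$ or $\mathcal M^k$ contains a *net* of $T^{O(1)}$ points, such that moving to the nearest net point changes each loss by at most $T^{-3}\|X\|^2$.

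The spectral densities are bounded, so $P_a(\|X\|^2>T^2)\le e^{-cT^2}$. By (A3), with probability tending to one all $n$ series satisfy $\|X\|^2\le T^2$. Passing to a net then changes each observed loss by at most $1/T$.

**Lemma 8.** *Fix $a$. The following bounds hold for large $T$.*

*(i) For every $\gamma>0$ there is $c>0$ such that $P_a(\inf_{M}S(X,M)\le(1-\gamma)T)\le e^{-cT}$.*

*(ii) For every open neighborhood $\mathcal U$ of $M_a$ there are $\gamma,c>0$ such that $P_a(\inf_{M\notin\mathcal U}S(X,M)\le(1+\gamma)T)\le e^{-cT}$.*

*Proof.* Using a net, it suffices to prove bounds of this form for a single $M$, uniformly in $M$.

Cut time into blocks of a fixed length $\ell$. Given the earlier innovations, a block of residuals is Gaussian with covariance $\mathsf H\mathsf H^\top$, where $\mathsf H$ is the leading $\ell\times\ell$ block of $[H_a(M)]$. Whatever the conditional means are, for $s>0$ we get
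$$E_ae^{-sS/2}\le\det(\mathrm{Id}+s\mathsf H\mathsf H^\top)^{-\lfloor T/\ell\rfloor/2}\le\exp\Big(-\tfrac12\lfloor T/\ell\rfloor\big(s\|\mathsf H\|_F^2-C_\ell s^2\big)\Big).$$
For (i), take $\ell=1$ and apply Markov's inequality with small $s$.

For (ii), each $M\notin\mathcal U$ has $H_a(M)_j\ne0$ for some $j\ge1$. By compactness there are $\ell$ and $\gamma>0$ with $\|\mathsf H\|_F^2\ge(1+3\gamma)\ell$ on $\mathcal M\setminus\mathcal U$. Markov's inequality with small $s$ gives $P_a(S\le(1+2\gamma)T)\le e^{-cT}$. ∎

A series with a very large loss can escape to another cluster, so the objective effectively truncates the loss. The next lemma shows that this does not change the optimal models.

**Lemma 9.** *Fix $\gamma\in(0,1)$ and $\alpha\in(0,1]$. Let $\tilde D_a(M)=E_a\min(S(X,M),(1+\gamma)T)-T$. If a sequence of models satisfies $\tilde D_a(M)\le CT^{1-\alpha}$, then $D_a(M)\le\tilde D_a(M)+o(1)$.*

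*Proof.* Write $D=D_a(M)$, $\tilde D=\tilde D_a(M)$ and $e=\epsilon+Z$. Then $Z$ is centered Gaussian, $Z_t$ depends only on innovations before time $t$, and $E\|Z\|^2=D$.

We first show that $D=o(T)$. Successive conditioning gives $E\exp(-\langle\epsilon,Z\rangle/2-\|Z\|^2/8)=1$. So with probability tending to one, $2\langle\epsilon,Z\rangle\ge-\|Z\|^2/2-\sqrt T$, and hence $S\ge T-o(T)+\|Z\|^2/2$. Since $E\|Z\|^4\le3D^2$, the Paley–Zygmund inequality gives $P(\|Z\|^2\ge D/2)\ge1/12$. If $D\ge cT$ along a subsequence, it follows that $\tilde D\ge c'T$ there. This contradicts the hypothesis.

Next, $E\|e\|\le\sqrt{T+D}$ and $\|\mathrm{Cov}\,e\|_{\rm op}\le2(1+D)$. Integrating the Gaussian concentration bound gives
$$D-\tilde D=E\big(S-(1+\gamma)T\big)_+\le CT\exp\Big(-\frac{cT}{1+D}\Big).\tag{7}$$
The right side is at most $C(1+D)^2/T=o(1+D)$. Hence $D=O(T^{1-\alpha})$, and substituting this into (7) gives $D-\tilde D=o(1)$. ∎

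*Proof of Theorem 1.* Choose disjoint open neighborhoods $\mathcal U_a$ of the $M_a$, and $\gamma\in(0,1)$ for which Lemma 8(ii) holds for every $a$. Let $M_a^\circ$ minimize $D_a$. Since $n$ exceeds every power of $T$, the following hold with probability tending to one, with deterministic $o(1)$ terms.

- (a) The average of $S(X,M_a^\circ)$ over $\mathcal C_a$ is $T+D_a^*+o(1)$. This is Chebyshev's inequality, as each term has variance $O(T^2)$.
- (b) Uniformly in $M$, the average of $\min(S(X,M),(1+\gamma)T)$ over $\mathcal C_a$ is $T+\tilde D_a(M)+o(1)$. This is Hoeffding's inequality on a net.
- (c) All but a fraction $T^{-2}$ of each cluster avoid both events in Lemma 8, where the first is taken with an arbitrarily small fixed constant. This is Markov's inequality.

*The fitted models are nearly optimal.* Suppose $M'_a$ minimizes the total loss of the true cluster $\mathcal C_a$. By (a) and (b), $\tilde D_a(M'_a)\le D_a^*+o(1)$. Lemma 9 then gives
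$$D_a(M'_a)\le D_a^*+\delta_T\quad\text{for all }a,\tag{8}$$
for a deterministic sequence $\delta_T\to0$.

Suppose instead that $(M'_l)$ comes from a global minimizer. By (a), its objective is at most $\sum_an_a(T+D_a^*+o(1))=nT(1+o(1))$. If some $\mathcal U_a$ contained none of the $M'_l$, then (c) would make the objective at least $(1+c)nT$. So after relabeling, $M'_a$ is the only one of these models in $\mathcal U_a$.

By (c), all but a fraction $T^{-2}$ of the series in $\mathcal C_a$ then satisfy
$$\min_lS(X,M'_l)\ge\min\big(S(X,M'_a),(1+\gamma)T\big).$$
With (b), this gives $\sum_an_a\tilde D_a(M'_a)\le\sum_an_aD_a^*+o(n)$. Lemma 9, applied to minimizers of $\tilde D_a$, shows that $\min\tilde D_a\ge D_a^*-o(1)$. Hence $\tilde D_a(M'_a)\le D_a^*+o(1)$ for each $a$. A second use of Lemma 9 gives (8) in this case too, after enlarging $\delta_T$.

*Counting the errors.* Let $\mathcal G$ be the deterministic set of tuples that satisfy (8). Since (3) holds for all optimal sequences, it holds uniformly on $\mathcal G$. Take a net in $\mathcal G$ and fix $0<x'<x_*$.

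Apply (3) with $\tau=-1$, Markov's inequality and a union bound over the net. With probability tending to one, for every tuple in $\mathcal G$, at most $ne^{-x'T^\alpha}$ series fail to prefer their own model strictly. This proves the last assertion of the theorem and the upper bound on the misplaced fraction. If $x<x'<x_*$, the count is less than 1, so there are no such series. This proves part 1 of the definition.

Finally, let $x_*<x''<x$ and apply (3) with $\tau=1$. For each net point there is a pair $a\ne b$ for which the number of series in $\mathcal C_a$ with $S(X,M'_a)-S(X,M'_b)\ge1$ is binomial with mean at least $2ne^{-x''T^\alpha}\ge e^{cT^\alpha}$. A binomial variable of mean $\mu$ falls below $\mu/2$ with probability at most $e^{-\mu/8}$, so we may take a union bound over the net. With probability tending to one, for every tuple in $\mathcal G$, at least $ne^{-x''T^\alpha}$ series strictly prefer a wrong model. Both the fits to the true partition and the global minimizers lie in $\mathcal G$, which proves part 2. ∎

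## Appendix B: Additional Proofs

*Proof of Lemma 5.* Let $\ell=m_b$. The coefficients of $g$ converge to those of $(1-z)^{-\ell}$, so $\|g\|_T\to\infty$. The identity $(1-z)^\ell g=1+((1-z)^\ell-\beta)g$ then gives $\|(1-z)^\ell g\|_T=o(\|g\|_T)$.

For $0<r<1$, the function $k_r=(1-z)/(1-rz)$ satisfies $|k_r|\le2$ and $|(1-z)(1-k_r)|\le2(1-r)$ on the disc. So $1-z$ differs from $(1-z)k_r^{\ell-1}$ by at most $C(1-r)$ there, and
$$\|(1-z)g\|_T\le(1-r)^{1-\ell}\|(1-z)^\ell g\|_T+C(1-r)\|g\|_T .$$
Letting $T\to\infty$ and then $r\uparrow1$ shows that $\|(1-z)g\|_T=o(\|g\|_T)$.

Now $w=(R/\eta)g$. For large $T$, the polynomial $\eta$ is bounded away from zero on a fixed disc of radius greater than 1. So the standard deviations of the coefficients of $R/\eta$ decay geometrically, uniformly in $T$. Therefore
$$R/\eta=R(1)/\eta(1)+(1-z)\tilde R,\qquad E\Big(\sum_t|\tilde R_t|\Big)^2=O(1).$$
Because $X_t=Y^a_t-Y^a_{t-1}$, the sum $R(1)=\sum_tR_t$ telescopes to $-\phi(B)Y^a_{-1}$. Hence $R(1)/\eta(1)\to-U_{ab}$ in mean square. Finally, $\|\tilde R\,(1-z)g\|_T\le\big(\sum_t|\tilde R_t|\big)\|(1-z)g\|_T$, which gives the result. ∎

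For Theorem 6, we show that the expected loss is asymptotically a convex quadratic function of the slow response. We then minimize this function by spectral factorization. The factor that appears has the Butterworth root pattern familiar from linear-quadratic control [17].

*Proof of Theorem 6.* Write $v=v_a$, $\Lambda=T^{1-1/(2\ell)}$ and $\delta=(v/T)^{1/(2\ell)}$. On sequences modulo $z^T$, define the quadratic form
$$J(y)=\sum_{j=1}^{T-1}(T-j)\big((1-z)^\ell y\big)_j^2+v\|y\|_T^2 .$$

*Step 1: reduction to $J$.* Take any sequence $M\to M_a$. The function $F=\eta_a\phi/(\phi_a\eta)$ tends to 1 uniformly on the disc. Put $y=Fg$. Then
$$y_0=1,\qquad H_a(M)=(1-z)^\ell y,\qquad\|y-g\|_T=o(\|g\|_T).$$
By Lemma 5, $E_a\|w\|_T^2=(v+o(1))\|y\|_T^2$. So (2) gives
$$D_a(M)=(1+o(1))J(y).\tag{9}$$

*Step 2: the candidate minimizer.* By the Fejér–Riesz factorization, there are $\sigma>0$ and a real polynomial $\beta^*=\prod_{i=1}^\ell(1-r_iz)$ with $|r_i|<1$ such that
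$$\sigma^2|\beta^*|^2=|1-z|^{2\ell}+v/T\quad\text{on }|z|=1.\tag{10}$$
The $r_i$ solve $(1-r_i)^2/r_i=-\delta^2\zeta_i$, where $\zeta_i^\ell=-1$. Since $\zeta_i\ne1$, the argument of $1-r_i$ stays away from $\pm\pi/2$. Thus $|1-r_i|$ and $1-|r_i|$ are both of exact order $\delta$. Evaluating (10) at $z=-1$ gives $\sigma^2=1+O(\delta)$.

Put $y^*=1/\beta^*$ and $h^*=(1-z)^\ell y^*$. On a disc $|z|\le1+c\delta$ we have $|1-r_iz|\ge c\delta$, and
$$\frac{1-z}{1-r_iz}=1-\frac{(1-r_i)z}{1-r_iz}.$$
So $h^*=O(1)$ and $y^*=O(\delta^{-\ell})$ on that disc. Parseval's identity on its boundary gives
$$\sum_jj^2(h_j^*)^2=O(\delta^{-2})=O(T),\qquad\sum_{j\ge T/2}\big((h_j^*)^2+(y_j^*)^2\big)\le Ce^{-c\sqrt T}.\tag{11}$$

By (10), the substitution $\omega=\delta u$ and dominated convergence,
$$\|y^*\|^2=\frac{\sigma^2}{2\pi}\int_{-\pi}^{\pi}\frac{d\omega}{|1-e^{i\omega}|^{2\ell}+\delta^{2\ell}}\sim\frac{\delta^{1-2\ell}}{2\pi}\int_{\mathbb R}\frac{du}{1+u^{2\ell}}=\frac{(T/v)^{1-1/(2\ell)}}{2\ell\sin(\pi/2\ell)}.\tag{12}$$
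By (11), the same asymptotic formula holds for $\|y^*\|_T^2$. Equation (10) also gives
$$J(y^*)\le T(\|h^*\|^2-1)+v\|y^*\|^2=T(\sigma^2-1)=O(\Lambda).$$
The model $(\phi_a,\beta^*\eta_a)$ lies in $\mathcal M$, tends to $M_a$, and has $y=y^*$. So (9) gives
$$D_a^*\le J(y^*)+o(\Lambda)=O(\Lambda).\tag{13}$$

*Step 3: near orthogonality.* Let $f$ be a real polynomial of degree less than $T$ with $f(0)=0$, and let $u=(1-z)^\ell f$. By (10),
$$T\langle h^*,u\rangle+v\langle y^*,f\rangle=\frac{T\sigma^2}{2\pi}\int_{-\pi}^{\pi}\beta^*f\,d\omega=T\sigma^2f(0)=0 .$$
Subtracting this identity from the cross term of $J$ gives
$$J(y^*+f)-J(y^*)-J(f)=-2\sum_{j=1}^{T-1}jh_j^*u_j-2T\sum_{j\ge T}h_j^*u_j .$$
By (11), $\sum_{j<T}j^2(h^*_j)^2/(T-j)=O(1)$. The Cauchy–Schwarz inequality therefore bounds the first term by $C\sqrt{J(f)}$. The second term obeys the same bound, by (11) and $\|u\|\le2^\ell\|f\|\le C\sqrt{J(f)}$. Hence
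$$J(y^*+f)\ge J(y^*)+J(f)-C\sqrt{J(f)}.\tag{14}$$

*Step 4: conclusion.* Let $M$ be an optimal sequence. By (13), $D_a(M)=o(T)$, so $M\to M_a$ and Step 1 applies. Equations (9) and (13) give $J(y)\le J(y^*)+o(\Lambda)$. Taking $f=y-y^*$ modulo $z^T$ in (14), and using $\Lambda\to\infty$, we get $J(f)=o(\Lambda)$. By the definition of $J$, this says that
$$\|y-y^*\|_T^2=o(\Lambda),\qquad\|[H_a(M)]-[h^*]\|_F^2=o(\Lambda).$$
The first estimate, with (12) and $\|y-g\|_T=o(\|g\|_T)$, gives the formula for $\|g\|_T^2$. The second, with $\|[h^*]\|_{\rm op}=O(1)$, gives the bound on the operator norm. ∎
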